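# Finite complexity of monotone augmented barriers on arbitrary convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

An augmented barrier is the sum of a $\nu$-normal barrier for a convex cone and a positive semidefinite quadratic form. Nesterov and Vial found several such functions, on the orthant and on the semidefinite cone, whose analytic center can be computed in a number of steps independent of the data. We prove that this holds for every cone and every barrier, provided that the form is positive and monotone on the cone and that the gradient of the conjugate barrier can be evaluated. From an arbitrary interior point, $O(\nu\ln(\nu/\epsilon))$ gradients give accuracy $\epsilon$ in exact arithmetic.

If the conjugate barrier is hyperbolic, the count is $\min\{\nu,\log_2\ln\kappa_0\}+O(\ln(\nu/\epsilon))$, where $\kappa_0$ measures the quality of the starting point. The first term is optimal for deterministic black-box first-order methods, up to an additive $O(\ln\ln\nu)$. For the three finite scaling problems of Nesterov and Vial, logarithmically many gradient steps replace $O(\sqrt n\ln n)$ Newton steps.

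Monotonicity means that the angles within the cone are at most $\pi/2$ in the metric of the form. This threshold is sharp for deterministic methods with only local access to a general conjugate barrier. For any fixed larger angle, they admit no data-independent bound polynomial in $\nu$ and the dimension.

**Keywords** Augmented barrier, finite methods, hyperbolic polynomials, matrix scaling, lower complexity bounds.

## 1 Introduction

Let $K\subset R^n$ be a proper cone with a $\nu$-normal barrier $F$, that is, a self-concordant barrier satisfying $F(\tau x)=F(x)-\nu\ln\tau$. Let $Q$ be positive semidefinite. Nesterov and Vial [15] studied the problem

$$\Phi^*=\min_x\ \Phi(x),\qquad \Phi(x)=\tfrac12\langle Qx,x\rangle+F(x). \tag{1.1}$$

Its solution is the *analytic center* of the *augmented barrier* $\Phi$. We assume that $\langle Qx,x\rangle>0$ on $K\setminus\{0\}$, since otherwise there is no solution.

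The cost of their path-following scheme depends on the starting point. For three scaling problems, one on the orthant and two on the semidefinite cone, they gave an explicit starting point from which $O(\sqrt n\ln n)$ Newton steps reach the region of quadratic convergence, whatever the data. They called this *finite polynomial complexity*, and hoped that it would occur elsewhere. This leaves the following question.

> *Which augmented barriers have finite complexity, and how large is that complexity?*

In all three examples $Q$ maps $K$ into its dual cone $K^*$. We call such forms *monotone*. We show that this property alone gives finite complexity, with no symmetry of the cone and no special starting point.

Our methods use the gradient of the conjugate barrier $F_*(s)=\max_x[-\langle s,x\rangle-F(x)]$. Computing this gradient is itself a special case of the problem: for the monotone form $Q=aa^T$ with $a\in\operatorname{int}K^*$, the analytic center is $-F_*'(a)/\sqrt\nu$. Every step has the form

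$$z_+=\alpha z-\beta F_*'(Qz),\qquad \alpha,\beta>0. \tag{1.2}$$

The results are as follows. The accuracy $\epsilon$ and the quality $\kappa_0\ge1$ of the starting point are defined in Section 2.

1. For a monotone form, any barrier and any interior starting point, $O(\nu\ln(\nu/\epsilon))$ steps (1.2) suffice.
2. If in addition $F_*$ is a hyperbolic barrier, then $\min\{\nu,\log_2\ln\kappa_0\}+O(\ln(\nu/\epsilon))$ steps suffice.
3. On this second class, every deterministic black-box first-order method needs $\min\{\nu,\log_2\ln\kappa_0\}-O(\ln\ln\nu)$ calls in the worst case.
4. Allow the angles within $K$, measured by $Q$, to exceed $\pi/2$ by any fixed amount. Then no deterministic method with only local access to a general barrier $F_*$ has finite polynomial complexity, even if it uses derivatives of all orders.

We work in exact real arithmetic with square roots. In complexity estimates, logarithms smaller than one are replaced by one.

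Several special cases have been studied since [15]. For symmetric M-matrices on the orthant, Vladu [16] obtained $\tilde O(n^{1/3})$ path-following iterations, and Liu, Sidford and Tu [12] gave a near-optimal parallel algorithm. With rank-one data, one of the semidefinite problems of [15] amounts to computing $\ell_4$ Lewis weights. Fazel, Lee, Padmanabhan and Sidford [2] solved this in polylogarithmically many iterations, keeping a one-sided invariant similar to ours in Section 3.3. Averaged fixed-point iterations are also in use for symmetric matrix scaling [3, 8]. All these works concern specific cones and barriers.

Our first stage has a classical ancestor. For $F=-\ln\det$ and $Q=I$ it is the norm-scaled Newton iteration for the polar decomposition [5]. An optimally scaled version of that iteration is known to terminate finitely [6]. Those analyses use singular values, which have no counterpart for a general cone. We use instead a variant of the argument by which Nesterov and Nemirovski [14] bound the barrier parameter from below.

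Section 2 reduces the problem to a normal form and proves the basic inequalities. Section 3 contains the methods, and Section 4 the lower bounds. Applications are given in Section 5, and Section 6 discusses the scope of the results.

## 2 Monotone augmented barriers

**Definition 1** *The form $Q$ is* monotone *on $K$ if $\langle Qx,x'\rangle\ge0$ for all $x,x'\in K$. A closed convex cone $C$ is* obtuse *if $C^*\subseteq C$.*

Thus $Q$ is monotone exactly when $\langle Qx,x\rangle$ is nondecreasing on $K$ in the order defined by $K$.

It is convenient to work with the *normal form*

$$\Psi^*=\min_y\ \Psi(y),\qquad \Psi(y)=\tfrac12\|y\|^2+G(y). \tag{2.1}$$

Here $\|\cdot\|$ is the Euclidean norm, and $G$ is a $\nu$-normal barrier for a closed convex cone $C\ne R^n$ with nonempty interior. We allow $C$ to contain lines, along which $G$ is constant. For $y\in\operatorname{int}C$ denote

$$T(y)=-G'(y),\qquad \|h\|_y=\langle G''(y)h,h\rangle^{1/2},\qquad \kappa(y)=\frac{\|y\|\,\|T(y)\|}{\nu}.$$

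We use the following standard facts [14]. We have $\nu\ge1$ and

$$T(y)\in C^*,\quad \langle T(y),y\rangle=\nu,\quad T(\tau y)=T(y)/\tau,\quad G''(y)y=T(y). \tag{2.2}$$

The Dikin ellipsoid $\{y+h:\|h\|_y<1\}$ lies in $\operatorname{int}C$. Moreover,

$$G(y+h)\le G(y)-\langle T(y),h\rangle+\|h\|_y^2\qquad\text{if }\|h\|_y\le\tfrac12, \tag{2.3}$$

$$\|w\|_y\le\langle T(y),w\rangle\qquad\text{for all }w\in C. \tag{2.4}$$

Applying the gradient inequality to $\tau y'$ and optimizing over $\tau$ gives

$$G(y)-G(y')\le\nu\ln\frac{\langle T(y),y'\rangle}{\nu},\qquad y'\in\operatorname{int}C. \tag{2.5}$$

The number $1/\kappa(y)$ is the cosine of the angle between $y$ and $T(y)$. We write $\kappa_0$ for the value of $\kappa$ at the starting point. The unique solution of (2.1) satisfies $y^*=T(y^*)$ and $\|y^*\|^2=\nu$.

We call $y$ an *$\epsilon$-center* if $\|\Psi'(y)\|=\|y-T(y)\|\le\epsilon$, where $0<\epsilon\le1$. Since $\Psi''\succeq I$,

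$$\tfrac12\|y-y^*\|^2\le\Psi(y)-\Psi^*\le\tfrac12\|\Psi'(y)\|^2. \tag{2.6}$$

We also need the scale-invariant potential $V(y)=G(y)+\nu\ln\|y\|$. It differs from $\min_\tau\Psi(\tau y)$ by a constant. Together with (2.5), this shows that $\Delta(y)=V(y)-V(y^*)$ satisfies

$$0\le\Delta(y)\le\Psi(y)-\Psi^*,\qquad \Delta(y)\le\nu\ln\kappa(y). \tag{2.7}$$

**Lemma 1** *Let $Q$ be monotone. Put $B=Q^{1/2}$, $C=\{y:By\in K^*\}$ and $G(y)=F_*(By)$. Then $C$ is obtuse, $G$ is a $\nu$-normal barrier for $C$, and $Bz\in\operatorname{int}C$ for every $z\in\operatorname{int}K$. If $y$ is an $\epsilon$-center, then $x=-F_*'(By)$ satisfies $\Phi(x)-\Phi^*\le\epsilon^2/2$.*

**Proof:**
Let $z\in\operatorname{int}K$ and $x'\in K\setminus\{0\}$. For small $t>0$ we have $z-tx'\in K$, so $\langle Qz,x'\rangle\ge t\langle Qx',x'\rangle>0$. Hence $Qz\in\operatorname{int}K^*$. Therefore $Bz\in\operatorname{int}C$, and $G$ is a $\nu$-normal barrier because $F_*$ is one. Since $C=(BK)^*$, the cone $C^*$ is the closure of $BK$, and $BK\subseteq C$ by monotonicity.

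By the definition of $F_*$,

$$\Phi(x')+\Psi(y)\ge\tfrac12\|Bx'-y\|^2\qquad\text{for all }x'\in\operatorname{int}K,$$

with equality at $x'=x$. Thus $\Phi^*\ge-\Psi(y)$. As $Bx=T(y)$, we get $\Phi(x)-\Phi^*\le\frac12\|T(y)-y\|^2$. $\square$

In particular, a $\frac14$-center gives $\Phi(x)-\Phi^*\le\frac1{32}$, which places $x$ in the region of quadratic convergence of the Newton method.

The matrix $B$ is never computed. If $y=Bz$, then $T(y)=Bx$ with $x=-F_*'(Qz)$, and the two norms are $\langle Qz,z\rangle^{1/2}$ and $\langle Qx,x\rangle^{1/2}$. A positive combination of $y$ and $T(y)$ is therefore a step (1.2). It costs one gradient, one product with $Q$ and $O(n)$ other operations.

**Remark 1** *There is a second route to an obtuse cone. If $Q\succ0$ and $Q^{-1}K^*\subseteq K$, take $C=BK$ and $G(y)=F(B^{-1}y)$. The steps then read $x_+=\alpha x-\beta Q^{-1}F'(x)$, and the conjugate barrier is not needed.*

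**Lemma 2** *Let $y\in\operatorname{int}C$. Then*

$$\langle a,w\rangle\le\langle a,y\rangle\,\langle T(y),w\rangle\qquad\text{for all }a\in C^*,\ w\in C. \tag{2.8}$$

*If $C$ is obtuse, then also*

$$\|a\|^2\le\langle a,y\rangle\,\langle a,T(y)\rangle\qquad\text{for all }a\in C^*, \tag{2.9}$$

$$G''(y)\preceq\|T(y)\|^2I. \tag{2.10}$$

**Proof:**
The linear function $\langle a,\cdot\rangle$ is nonnegative on the Dikin ellipsoid. Hence $|\langle a,h\rangle|\le\langle a,y\rangle\|h\|_y$ for every $h$, and (2.8) follows from (2.4). If $C$ is obtuse, we may take $w=a$, which gives (2.9).

Let $\|h\|_y=1$. For $w\in C$ we have $|\langle G''(y)h,w\rangle|\le\|w\|_y\le\langle T(y),w\rangle$. So both vectors $T(y)\pm G''(y)h$ lie in $C^*$. Their scalar product is nonnegative because $C^*\subseteq C$. Thus $\|G''(y)h\|^2\le\|T(y)\|^2$. Taking $h$ along a leading eigenvector of $G''(y)$ gives (2.10). $\square$

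The next lemma is the source of finiteness. It says that the barrier parameter limits the size of an almost triangular system.

**Lemma 3** *Let $\theta=1/(4\nu)$. Let $v_0\in\operatorname{int}C$, $v_1,\dots,v_N\in C$ and $a_1,\dots,a_N\in C^*$. Assume that for $j=1,\dots,N$*

$$\sum_{i<j}\langle a_j,v_i\rangle\le\theta^{N+1},\qquad \langle a_j,v_j\rangle=1,\qquad \langle a_j,v_i\rangle\le1\quad(i>j).$$

*Then $N<\nu+1$.*

**Proof:**
Put $z=\sum_{i=0}^N\theta^iv_i\in\operatorname{int}C$. For $j\ge1$,

$$\langle a_j,z\rangle\le\theta^{N+1}+\frac{\theta^j}{1-\theta}\le(1+3\theta)\theta^j.$$

By (2.8), $1\le\langle a_j,z\rangle\langle T(z),v_j\rangle$. Therefore

$$\nu=\langle T(z),z\rangle\ge\sum_{j=1}^N\theta^j\langle T(z),v_j\rangle\ge\frac N{1+3\theta},$$

and $N\le\nu+\frac34$. $\square$

## 3 Computing the analytic center

Throughout this section $C$ is obtuse. The first stage reduces $\kappa$ to $3\nu$. The second stage produces an $\epsilon$-center.

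### 3.1 Bisector scheme

Choose any unit vector $s_0\in\operatorname{int}C$. At each step we bisect the angle between the current point and its antigradient:

$$u_k=\frac{T(s_k)}{\|T(s_k)\|},\qquad s_{k+1}=\frac{s_k+u_k}{\|s_k+u_k\|}. \tag{3.1}$$

Since $u_k\in C^*\subseteq C$, all points stay in $\operatorname{int}C$. Denote $\kappa_k=\kappa(s_k)$.

**Theorem 1** *Let $\kappa_0>3\nu$. The scheme (3.1) reaches a point with $\kappa_k\le3\nu$ after at most*

$$\min\Big\{\lceil\log_2\ln\kappa_0\rceil,\ \ \lceil\nu\rceil+\big\lceil\log_2\big((\nu+3)\ln8\nu\big)\big\rceil\Big\}$$

*steps.*

**Proof:**
Note that $\langle u_k,s_k\rangle=1/\kappa_k$ and $\|T(s_k)\|=\nu\kappa_k$. Let $a\in C^*$ be a unit vector. Using $\|s_k+u_k\|\le2$ and (2.9), we get

$$\langle a,s_{k+1}\rangle\ge\frac{\langle a,s_k\rangle+\langle a,u_k\rangle}2\ge\big[\langle a,s_k\rangle\langle a,u_k\rangle\big]^{1/2}\ge\frac1{\sqrt{\nu\kappa_k}}.$$

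The choice $a=u_{k+1}$ gives

$$\ln(\kappa_{k+1}/\nu)\le\tfrac12\ln(\kappa_k/\nu). \tag{3.2}$$

This proves the first bound.

For the second bound, put $N=\lceil\nu\rceil+1$, $v_0=s_0$, and $a_{k+1}=v_{k+1}=u_k$ for $0\le k<N$. These are unit vectors, so the last two conditions of Lemma 3 hold. The point $s_k$ is a combination of $v_0,\dots,v_k$ with all coefficients at least $2^{-k}$. Hence

$$\sum_{i\le k}\langle a_{k+1},v_i\rangle\le2^k\langle a_{k+1},s_k\rangle=2^k/\kappa_k. \tag{3.3}$$

Since $N\ge\nu+1$, the first condition of Lemma 3 must fail. So for some $k\le\lceil\nu\rceil$,

$$\kappa_k<2^k(4\nu)^{N+1}\le(8\nu)^{\nu+3}. \tag{3.4}$$

Applying (3.2) from this index on completes the proof. $\square$

**Remark 2** *If $C$ is proper and Hessians are available, one can finish by path-following. Scale the current point $y_0$ so that $\|y_0\|=\|T(y_0)\|$. Then $\|\Psi'(y_0)\|^2\le2\nu\kappa(y_0)$. Start from $t=1$. By Theorem 2 of [15], one Newton step keeps the Newton decrement of $\Psi(y)-t\langle\Psi'(y_0),y\rangle$ at most $\frac19$ while $t$ is multiplied by $1-5/(4+36\sqrt\nu)$. The decrement of $\Psi$ is then at most $\frac19+t\|\Psi'(y_0)\|$, since $\Psi''\succeq I$. So $O(\sqrt\nu\ln(\nu\kappa(y_0)))$ Newton steps reach the region of quadratic convergence. This argument does not use obtuseness.*

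We now show that Hessians are not needed.

### 3.2 Gradient scheme for an arbitrary barrier

For a unit vector $s\in\operatorname{int}C$ define

$$h=T(s)-\nu s,\qquad \lambda=\frac1{2\|T(s)\|^2},\qquad s_+=\frac{s+\lambda h}{\|s+\lambda h\|}. \tag{3.5}$$

Since $\lambda\nu\le\frac12$, the point $s_+$ is a positive combination of $s$ and $T(s)$.

**Theorem 2** *Let $s_0,s_1,\dots$ be generated by (3.5). Then $\sqrt\nu\,s_k$ is an $\epsilon$-center for all $k\ge16\nu\ln(3\nu\kappa(s_0)/\epsilon)$.*

**Proof:**
Consider one step, and put $\sigma=1-\kappa(s)^{-2}$. We have $h\perp s$ and

$$\langle T(s),h\rangle=\|h\|^2=\sigma\|T(s)\|^2.$$

By (2.10), $\|\lambda h\|_s\le\sqrt\sigma/2$. Hence (2.3) gives $G(s+\lambda h)\le G(s)-\sigma/4$. Also,

$$\nu\ln\|s+\lambda h\|\le\frac\nu2\lambda^2\|h\|^2=\frac{\nu\sigma}{8\|T(s)\|^2}\le\frac\sigma8.$$

Therefore

$$\Delta(s_+)\le\Delta(s)-\sigma/8. \tag{3.6}$$

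Let $W=e^{2\Delta(s)/\nu}-1$. By (2.7), $1+W\le\kappa(s)^2$, that is, $\sigma\ge W/(1+W)$. Thus

$$1+W_+\le(1+W)e^{-\sigma/(4\nu)}\le(1+W)\Big(1-\frac\sigma{8\nu}\Big)\le1+W-\frac W{8\nu}.$$

It follows that $W_k\le\kappa(s_0)^2e^{-k/(8\nu)}$.

Since $\Delta\ge0$, inequality (3.6) also gives $\sigma_k\le8\Delta(s_k)\le4\nu W_k$. For the stated values of $k$ this is at most $\epsilon^2/(2\nu)$. Finally,

$$\|\Psi'(\sqrt\nu\,s_k)\|^2=\nu\big(\kappa(s_k)^2-1\big)=\frac{\nu\sigma_k}{1-\sigma_k}\le\epsilon^2.\qquad\square$$

### 3.3 Averaging scheme for hyperbolic barriers

**Definition 2** *The barrier $G$ is* antitone *if $\langle G''(y)u,w\rangle\ge0$ for all $y\in\operatorname{int}C$ and $u,w\in C$.*

This property is preserved by sums and by linear substitutions. For $-\ln\det$ it is the inequality $\operatorname{Trace}(Y^{-1}UY^{-1}W)\ge0$ for $U,W\succeq0$.

More generally, let $p$ be a homogeneous polynomial of degree $\nu$ that is *hyperbolic* in a direction $e$. This means that $p(e)>0$ and that $t\mapsto p(y+te)$ has only real roots for every $y$. Let $C$ be the closure of the component of $\{p>0\}$ containing $e$. Güler [4] proved that the *hyperbolic barrier* $G=-\ln p$ is a $\nu$-normal barrier for $C$, and that $\langle T(y),u\rangle$ is convex in $y$ for each $u\in C$.

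For $w\in\operatorname{int}C$, the convex function $t\mapsto\langle T(y+tw),u\rangle$ tends to zero as $t\to\infty$, so it is nonincreasing. Hence every hyperbolic barrier is antitone.

In this subsection we write $y\le y'$ for $y'-y\in C$. If $G$ is antitone, then $G''(y)C\subseteq C^*\subseteq C$. By integration, for interior points,

$$y\le y'\quad\Longrightarrow\quad T(y')\le T(y). \tag{3.7}$$

**Lemma 4** *Let $G$ be antitone. If $T(y)\le4y$, then $G''(y)\preceq4I$.*

**Proof:**
The matrix $H=G''(y)$ preserves $C$, and $Hy=T(y)\le4y$. So $H^{k-1}y\le4^{k-1}y$ for $k\ge1$. Let $h$ be a leading eigenvector of $H$, so short that $y\pm h\in C$. Since $H^k(y+h)\in C^*$, we have $\langle H^k(y+h),y-h\rangle\ge0$. Hence

$$\langle H^kh,h\rangle\le\langle H^ky,y\rangle=\langle H^{k-1}y,T(y)\rangle\le4^{k-1}\nu.$$

Taking $k$-th roots and letting $k\to\infty$ proves the claim. $\square$

Choose any $\bar y\in\operatorname{int}C$, and scale it so that $\|\bar y\|=\|T(\bar y)\|$. Consider the scheme

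$$y_0=\tfrac12\bar y+\tfrac12T(\bar y),\qquad y_{k+1}=\tfrac23y_k+\tfrac13T(y_k). \tag{3.8}$$

**Theorem 3** *If $G$ is antitone, then for all $k\ge0$*

$$\|\Psi'(y_k)\|\le\Big(\frac23\Big)^k\sqrt{\nu(\kappa(\bar y)+2)}.$$

**Proof:**
For $y\in\operatorname{int}C$ and $0\le t<1$ put $y(t)=(1-t)y+tT(y)$. Since $y(t)\ge(1-t)y$, relations (3.7) and (2.2) give

$$T(y(t))\le\frac{T(y)}{1-t}. \tag{3.9}$$

In particular, $T(y_0)\le2T(\bar y)\le4y_0$.

Assume now that $T(y)\le4y$ and $0\le t\le\frac13$. Then $(1+3t)(1-t)\ge1$, and so

$$4y(t)\ge(1+3t)T(y)\ge\frac{T(y)}{1-t}\ge T(y(t)).$$

By induction, $T(y)\le4y$ holds on every segment $[y_k,y_{k+1}]$. By Lemma 4, the average $H_k$ of $G''$ over this segment satisfies $0\preceq H_k\preceq4I$. Since $y_{k+1}-y_k=-\frac13\Psi'(y_k)$,

$$\Psi'(y_{k+1})=\Psi'(y_k)-\tfrac13(I+H_k)\Psi'(y_k)=\tfrac13(2I-H_k)\Psi'(y_k).$$

The matrix $\frac13(2I-H_k)$ has norm at most $\frac23$.

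It remains to bound the first gradient. We have $\|y_0\|^2\le\|\bar y\|^2=\nu\kappa(\bar y)$. Taking the scalar product of $T(y_0)\le4y_0$ with $T(y_0)\in C^*$ gives $\|T(y_0)\|^2\le4\nu$. Thus

$$\|\Psi'(y_0)\|^2=\|y_0\|^2+\|T(y_0)\|^2-2\nu\le\nu(\kappa(\bar y)+2).\qquad\square$$

Running (3.1) and then (3.5) or (3.8), we obtain the main result.

**Corollary 1** *Let $C$ be obtuse. From any interior starting point, an $\epsilon$-center of (2.1) can be found with*

$$O\big(\nu\ln(\nu/\epsilon)\big)$$

*gradients of $G$. If $G$ is antitone, in particular hyperbolic, then*

$$\min\{\nu,\ \log_2\ln\kappa_0\}+O\big(\ln(\nu/\epsilon)\big) \tag{3.10}$$

*gradients suffice. For a monotone form $Q$, the same numbers of steps (1.2) solve (1.1) with residual $\epsilon^2/2$; the second bound requires $F_*$ to be antitone.*

## 4 Sharpness of the estimates

In this section a method knows $n$, $\nu$ and the starting point, and learns about $G$ only from an oracle. If a query $y$ is not in $\operatorname{int}C$, the oracle says so. Otherwise, a *first-order oracle* returns $G(y)$ and $G'(y)$, and a *local oracle* returns the derivatives of $G$ of all orders at $y$.

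We say that a method *fails* if its output has $\Psi(y)-\Psi^*>\frac18$. Such a point is not a $\frac12$-center, and it lies outside the standard region of quadratic convergence.

The cones in both lower bounds are proper. So the examples are instances of (1.1) with $K=C^*$, $Q=I$ and $F_*=G$. We use resisting oracles in the manner of [13].

### 4.1 Obtuse cones

**Theorem 4** *Let $m\ge1$, and consider a deterministic method making fewer than $m$ calls to the first-order oracle. It fails on some problem (2.1) in $R^{2m+1}$ with an obtuse cone, a hyperbolic barrier, and*

$$\nu=m+2,\qquad \ln\kappa_0\le2^{m-1}\ln(16m).$$

**Proof:**
Put $\delta_m=1/(8m)$, and for $i=m,\dots,2$ put

$$\delta_{i-1}=\delta_i^2/2,\qquad \alpha_i=\delta_{i-1}(m-i+1/\delta_i).$$

Then $0<\alpha_i\le\delta_i$ and $2/\delta_1=(16m)^{2^{m-1}}$. For orthonormal vectors $e_0,\dots,e_m$ define

$$g_j=\delta_j(e_0+\dots+e_{j-1})+e_j-\alpha_{j+1}e_{j+1},\qquad j=1,\dots,m,$$

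where the last term is absent for $j=m$. Note that $1\le\|g_j\|\le2$. Let $\gamma=\delta_1/2$, and let $P$ be the orthogonal projector onto $e_0^\perp$. Consider

$$C=\{y:\ \langle g_j,y\rangle\ge0\ \ (1\le j\le m),\ \ \langle e_0,y\rangle\ge\gamma\|Py\|\},$$

$$G(y)=-\sum_{j=1}^m\ln\langle g_j,y\rangle-\ln\big(\langle e_0,y\rangle^2-\gamma^2\|Py\|^2\big).$$

This is a hyperbolic barrier with $\nu=m+2$. The starting point is $e_0$.

*The cone is obtuse.* The dual cone is generated by the $g_j$ and by the vectors $e_0+\gamma w$ with $w\perp e_0$, $\|w\|\le1$. Two vectors of the second kind have scalar product at least $1-\gamma^2$. Moreover,

$$\langle g_j,e_0+\gamma w\rangle\ge\delta_j-2\gamma\ge0,\qquad \langle g_i,g_{i+1}\rangle\ge\delta_{i+1}-\alpha_{i+1}\ge0,$$

and $\langle g_i,g_j\rangle\ge\delta_j(1-\alpha_{i+1})\ge0$ for $j\ge i+2$.

*A call reveals only one new vector.* Let $y\perp e_k,\dots,e_m$ with $1\le k\le m$, and put $\Sigma=\sum_{i<k}\langle e_i,y\rangle$. Then $\langle g_j,y\rangle=\delta_j\Sigma$ for $j\ge k$. The membership of $y$ and the value $G(y)$ are determined by $e_0,\dots,e_{k-1}$. If $y\in\operatorname{int}C$ and $i>k$, the coefficient of $e_i$ in $\sum_jg_j/\langle g_j,y\rangle$ equals

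$$\frac1\Sigma\Big(m-i+\frac1{\delta_i}-\frac{\alpha_i}{\delta_{i-1}}\Big)=0.$$

The last term of $G$ involves only $e_0$. So the whole answer at $y$ is determined by $e_0,\dots,e_k$. In particular, $T(e_0)=(m+2)e_0+(m-1+1/\delta_1)e_1$, which gives $\kappa_0\le2/\delta_1$.

*The resisting oracle.* We may assume that the method queries $y_1,\dots,y_{m-1}$ and outputs $y_m$. When $y_k$ is presented, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to $y_1,\dots,y_k$. This is possible since $2k<2m+1$. By the previous paragraph, all answers are consistent with the final barrier.

The output $y=y_m$ is orthogonal to $e_m$. Hence $\langle g_m,y\rangle\le\delta_m\sqrt m\,\|y\|$. If the method does not fail, then $\|y-y^*\|\le\frac12$ by (2.6), and

$$\langle g_m,y\rangle\le\frac{\sqrt m\,(\sqrt{m+2}+\frac12)}{8m}\le\frac5{16}.$$

However, (2.9) at $y^*$ gives $\langle g_m,y^*\rangle\ge\|g_m\|$. So $\langle g_m,y\rangle\ge\|g_m\|/2\ge\frac12$, a contradiction. $\square$

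Given upper bounds $\nu\ge3$ and $\kappa_0\ge16\nu$ on the two parameters, take the largest admissible $m$. The number of calls needed is then at least

$$\min\{\nu-3,\ \ \log_2\ln\kappa_0-\log_2\ln16\nu\}.$$

Both terms of the minimum in (3.10) are therefore exact, including their leading constants.

### 4.2 Beyond the right angle

We say that $C$ has *width* at least $\rho$ if it contains a ball of radius $\rho$ centered at a unit vector.

**Theorem 5** *There is an absolute constant $\bar\nu$ with the following property. Let $0<\eta\le\frac14$, and consider a deterministic method making at most $N$ calls to the local oracle. It fails on some problem (2.1) with*

$$\nu=\bar\nu,\qquad n=\lfloor8\eta^{-4}\ln(2N+2)\rfloor+3,\qquad \ln\kappa_0\le2^{N+3}\ln(12/\eta^2),$$

*whose cone has width at least $\frac14$ and satisfies*

$$\langle x,\tilde x\rangle\ge-8\eta\,\|x\|\,\|\tilde x\|\qquad\text{for all }x,\tilde x\in C^*. \tag{4.1}$$

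**Proof:**
Write $y=(t,r,w)\in R\times R\times R^{n-2}$. For $\tau\in(0,1]$ and a unit vector $v\in R^{n-2}$ put

$$\ell(y)=\tau t-\eta r+\langle v,w\rangle,$$

$$C_0=\{y:\ t\ge0,\ r\ge\eta\|w\|\},\qquad C=\{y\in C_0:\ \ell(y)\ge0\}.$$

*Geometry.* The cone $C$ contains the ball of radius $\frac12$ around $(1,1,v)$, so its width is at least $\frac14$. Each $x\in C^*$ has the form

$$x=(a,b,\eta bw')+\alpha(\tau,-\eta,v),\qquad a,b,\alpha\ge0,\quad\|w'\|\le1.$$

Its scalar product with $(0,1,v)$ is at least $\frac34(b+\alpha)$, so $b+\alpha\le2\|x\|$. For two such vectors, $\langle x,\tilde x\rangle\ge-2\eta(\alpha\tilde b+\tilde\alpha b)$. This proves (4.1).

*The barrier.* Let $G_0=-\ln t-\ln(r^2-\eta^2\|w\|^2)$ be the usual barrier for $C_0$, and let $|h|$ denote its local norm at $y$. Fix a $C^\infty$ function $\zeta$ on $(0,\infty)$ with $\zeta(u)=-\ln u$ for $u\le1$ and $\zeta(u)=0$ for $u\ge2$. For a constant $\Lambda\ge1$ put

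$$G=\Lambda G_0+G_1,\qquad G_1=-\ln r+\zeta(u),\qquad u=\eta\ell/r.$$

This function is logarithmically homogeneous with parameter $\bar\nu=3\Lambda+1$, and it tends to infinity at the boundary of $C$. Where $u<1$ it equals $\Lambda G_0-\ln(\eta\ell)$. Where $u>2$ it equals $\Lambda G_0-\ln r$. In both regions it is self-concordant.

Let $1\le u\le2$. The linear functions $r$ and $\ell+2r/\eta$ are nonnegative on $C_0$, hence on its Dikin ellipsoid. Therefore

$$|r(h)|\le r(y)\,|h|,\qquad |\ell(h)|\le\big(\ell(y)+4r(y)/\eta\big)|h|\le5\ell(y)\,|h|.$$

The second and third derivatives of $G_1$ along $h$ are forms of degrees two and three in $r(h)/r(y)$ and $\ell(h)/\ell(y)$. Their coefficients are fixed continuous functions of $u\in[1,2]$. So these derivatives are bounded in absolute value by $c|h|^2$ and $c|h|^3$, with an absolute constant $c$. Choose $\Lambda>c$ such that $2\Lambda+c\le2(\Lambda-c)^{3/2}$. Then $G$ is convex and self-concordant here as well. Thus it is a $\bar\nu$-normal barrier for $C$.

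*Two uninformative answers.* Let $y\in\operatorname{int}C_0$ satisfy

$$|\langle v,w\rangle|\le\tfrac12\eta^2\|w\|. \tag{4.2}$$

Then $\tau t-\frac32\eta r\le\ell(y)\le\tau t-\frac12\eta r$. Call $y$ *high* if $r/t\ge2\tau/\eta$, and *low* if $r/t<\eta\tau/6$. A high point is not in $\operatorname{int}C$. At a low point $u>2$, so $G$ coincides near $y$ with $\Lambda G_0-\ln r$, which depends on neither $\tau$ nor $v$.

A low point is also a failing output. Indeed, $u>2$ still holds at $y'=(t,2r,2w)$. Since $r^2+\|w\|^2\le t^2/18$, we have $\|y'\|^2\le\frac76\|y\|^2$. Hence, by (2.7),

$$\Psi(y)-\Psi^*\ge V(y)-V(y')\ge(2\Lambda+1)\ln2-\bar\nu/12>1.$$

*The resisting oracle.* Put $\beta=\eta^2/12$, and consider the candidates

$$\tau_i=\eta\beta^i/2,\qquad i=1,\dots,2^{N+2}-1.$$

A point of $\operatorname{int}C_0$ is high or low for $\tau_i$ unless $r/t\in[\beta^{i+1},\beta^i)$. These intervals are disjoint. The starting point is $(1,\delta,0)$ with $\delta=\beta^{2^{N+2}+1}$. It is low for all candidates, and $\kappa_0\le2/\delta$, which gives the stated bound.

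Treat the output as query number $N+1$. A query outside $\operatorname{int}C_0$ is rejected. For any other query, discard the candidate, if there is one, for which the query is neither high nor low. The other candidates split into those for which it is high and those for which it is low. Keep the larger group and answer accordingly. Out of at least $2^j-1$ candidates, at least $2^{j-1}-1$ survive. So some $\tau$ survives all queries.

It remains to choose $v$. Let its coordinates be independent random signs divided by $\sqrt{n-2}$. By Hoeffding's inequality, (4.2) fails for a given query with probability at most $2e^{-(n-2)\eta^4/8}<1/(N+1)$. So some $v$ satisfies (4.2) for all queries. For this pair $(\tau,v)$ all answers are correct, and the output is either low or outside $\operatorname{int}C$. $\square$

For fixed $\eta$, the number $N$ in Theorem 5 is exponential in $n$. So no bound polynomial in $n$ and $\nu$ holds for this class. On the other hand, the loss is never more than doubly logarithmic in $\kappa_0$.

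**Theorem 6** *Let $C$ be any cone, not necessarily obtuse, whose width is at least a known $\rho>0$. A point with $\kappa\le4/\rho$ can be found with*

$$O\Big(\rho^{-2}\big(\ln\nu+\ln\ln(\kappa_0/\rho)\big)\Big)$$

*calls to the first-order oracle.*

**Proof:**
Let $s_0$ be the starting point, scaled to unit length. Let $z$ be the unit center of a ball of radius $\rho$ in $C$. For a unit vector $a\in C^*$, inequality (2.8) gives

$$\rho\le\langle a,z\rangle\le\nu\kappa_0\langle a,s_0\rangle. \tag{4.3}$$

Given $q$ with $\|q\|\le1$, we show how either to finish or to find a unit vector $a\in C^*$ with $\langle a,q\rangle\le\rho/2$.

Suppose that $y=s_0+q\in\operatorname{int}C$. Then $a=T(y)/\|T(y)\|$ satisfies $\langle a,q\rangle\le\langle a,y\rangle\le2/\kappa(y)$. So either $\kappa(y)\le4/\rho$, or $a$ is as required.

Otherwise the ray $s_0+tq$ meets the boundary at some first time $t^*\le1$, and $t^*\ge\rho/(\nu\kappa_0)$ by (4.3). Bisection on $\ln t$ finds $t<t^*\le(1+1/\nu)t$ in $O(\ln\nu+\ln\ln(\kappa_0/\rho))$ calls. Put $y=s_0+tq$. The point $y-(1-t/t^*)s_0=(t/t^*)(s_0+t^*q)$ lies on the boundary. Hence, by (2.4),

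$$\langle T(y),s_0\rangle\ge\|s_0\|_y\ge\frac1{1-t/t^*}\ge\nu+1.$$

Since $\langle T(y),y\rangle=\nu$, we get $\langle T(y),q\rangle<0$. Again $a=T(y)/\|T(y)\|$ is as required.

Now run the conic perceptron method (see [1]). Put $w_0=0$ and $w_{k+1}=w_k+a_k$. Here $a_k$ is the vector found for $q=w_k/\|w_k\|$, or for $q=0$ when $k=0$. Then $\|w_{k+1}\|^2\le\|w_k\|^2+\rho\|w_k\|+1$. By induction, $\|w_k\|\le k\rho/2+\sqrt k$. But $\|w_k\|\ge\langle w_k,z\rangle\ge k\rho$. Thus $k\le4/\rho^2$. $\square$

Combine this with Remark 2. For the class in Theorem 5, with $\eta$ fixed and the dimension unrestricted, the number of local calls needed is exactly of order $\ln\ln\kappa_0$.

## 5 Applications

### 5.1 The three scaling problems

The finite problems of [15] are

$$\min_x\ \tfrac12\langle Qx,x\rangle-\sum_{i=1}^n\ln x^{(i)},\qquad Q\succeq0,\quad Q_{ij}\ge0,\quad Q_{ii}>0, \tag{5.1}$$

$$\min_X\ \sum_{k=1}^p\langle A_kXA_k,X\rangle-\ln\det X, \tag{5.2}$$

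$$\min_X\ \sum_{k=1}^p\langle A_k,X\rangle^2-\ln\det X. \tag{5.3}$$

Here the $n\times n$ matrices $A_k$ are positive semidefinite and $\sum_kA_k\succ0$. All three forms are monotone. The conjugate barriers are hyperbolic, with $\nu=n$ and $-F_*'(s)=s^{-1}$.

In [15], a starting point $\hat x$ is described by constants $\gamma_l,\gamma_u>0$ such that

$$\gamma_l\langle F''(\hat x)x,x\rangle\le\langle Qx,x\rangle\le\gamma_u\langle F'(\hat x),x\rangle^2\qquad\text{for all }x\in K. \tag{5.4}$$

**Lemma 5** *If $Q$ is monotone and (5.4) holds, then $\kappa(B\hat x)\le\nu\sqrt{\gamma_u/\gamma_l}$.*

**Proof:**
Let $x=-F_*'(Q\hat x)$ and $\theta=\langle F''(\hat x)x,x\rangle^{1/2}$. Then $\theta\hat x-x\in K$ by the Dikin inclusion, and $Qx\in K^*$. Therefore

$$\|Bx\|^2\le\theta\langle Q\hat x,x\rangle=\theta\nu\le\nu\|Bx\|/\sqrt{\gamma_l}.$$

It remains to note that $T(B\hat x)=Bx$ and $\|B\hat x\|\le\nu\sqrt{\gamma_u}$. $\square$

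Take $\hat x^{(i)}=Q_{ii}^{-1/2}$ in (5.1), and $\hat X=(\sum_kA_k)^{-1}$ in (5.2) and (5.3). By Sections 5.5 and 5.7 of [15], the ratio $\gamma_u/\gamma_l$ is at most $1$, $p$ and $p^2$ respectively. So the first stage can be skipped. After its initial step, the scheme (3.8) reads

$$z_+=\tfrac23z+\tfrac13(Qz)^{-1}.$$

It needs $O(\ln(n/\epsilon))$ steps for (5.1), and $O(\ln(np/\epsilon))$ steps for (5.2) and (5.3). A step consists of one application of $Q$ and one inversion of a vector or of an $n\times n$ matrix. For (5.1), the total number of operations is nearly linear in the number of nonzero entries of $Q$, whatever their values.

### 5.2 M-matrices and cutting planes

Let $K=R^n_+$ with the standard barrier, and let $Q\succ0$ have nonpositive off-diagonal entries. Then $Q^{-1}$ is nonnegative, and Remark 1 applies. At the vector of ones, $\kappa_0^2$ is at most the condition number $\mu(Q)$. Hence

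$$\min\{n,\ \log_2\ln\mu(Q)\}+O(\ln(n/\epsilon))$$

linear systems suffice, all with the same matrix $Q$. We do not claim a better running time than [12] for this case.

The auxiliary problem of cutting plane schemes ([15], Section 5.6) has the normal form $\frac12\|y\|^2-\sum_{k=1}^p\ln\langle g_k,y\rangle$ with nonzero $g_k$. Its cone is obtuse when all $\langle g_i,g_j\rangle\ge0$. At $y=\sum_kg_k/\|g_k\|$ we have $\|y\|\le p$ and $\|T(y)\|\le p$, so $\kappa_0\le p$. Thus $O(\ln(p/\epsilon))$ gradient steps suffice, and the cuts need not be linearly independent.

### 5.3 Cones of polynomials

Let $p$ be a homogeneous polynomial of degree $\nu$ with nonnegative coefficients. Assume that it is *stable*, that is, hyperbolic with a cone $C\supseteq R^n_+$. Then $C^*\subseteq R^n_+\subseteq C$. The point $y^*/\sqrt\nu$ maximizes $|p|$ on the unit sphere. At the vector of ones, $\kappa_0\le\sqrt n$. So (3.8), which is here a variant of the shifted power method [9], finds this maximizer to accuracy $\epsilon$ in $O(\ln(n\nu/\epsilon))$ steps.

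As a second example, let $K$ be the cone of sums of squares of polynomials of a given degree. Let $F_*$ be the $-\ln\det$ barrier of the moment matrix, which is hyperbolic. Take $\langle Qf,f\rangle=\int f^2d\mu$, where the measure $\mu$ has finite moments and a support with nonempty interior. This form is monotone, so (3.10) applies. The primal barrier $F$ is never evaluated.

### 5.4 Non-quadratic augmentation

Lemma 3 does not use the Euclidean structure. Let $C$ be any cone with a $\nu$-normal barrier $G$, and let $S\subset C$ be compact and convex. For $s\in S\cap\operatorname{int}C$ put

$$\kappa_S(s)=\frac1\nu\max_{v\in S}\langle T(s),v\rangle\ \ge1.$$

By (2.5), the residual $D(s)=G(s)-\min_SG$ is at most $\nu\ln\kappa_S(s)$.

**Theorem 7** *Let $0<\epsilon\le\nu$. From any $s_0\in S\cap\operatorname{int}C$, a point with $\nu\ln\kappa_S(s)\le\epsilon$ can be found using $O(\nu\ln\nu+\nu^2/\epsilon)$ gradients of $G$ and linear maximizations over $S$.*

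**Proof:**
First put $s_{k+1}=(s_k+v_{k+1})/2$, where $v_{k+1}$ attains the maximum in $\kappa_S(s_k)$. Take $v_0=s_0$ and $a_{k+1}=T(s_k)/(\nu\kappa_S(s_k))$. Then the last two conditions of Lemma 3 hold, and so does (3.3) with $\kappa_S$ in place of $\kappa$. As in (3.4), some $k\le\lceil\nu\rceil$ has $\kappa_S(s_k)\le(8\nu)^{\nu+3}$. At this point $D\le\nu(\nu+3)\ln8\nu$.

Continue with the steps

$$s_+=\frac{s+\lambda v}{1+\lambda},\qquad \lambda=\frac{1-1/\kappa}\nu,$$

where $\kappa=\kappa_S(s)$ and $v$ is a maximizer. By (2.4), the function $g(t)=G(s+tv)$ satisfies $g''\le(g')^2$. Since $g'(0)=-\nu\kappa$, integration gives $g(t)\le g(0)-\ln(1+t\nu\kappa)$. With $l=\ln\kappa\ge D/\nu$, we obtain

$$G(s)-G(s_+)\ge l-1+e^{-l}\ge\tfrac13\min\{l,l^2\}.$$

So $D\le\nu$ after $O(\nu\ln\nu)$ steps, and $D\le\epsilon$ after $O(\nu^2/\epsilon)$ more. From then on, each step with $\nu l>\epsilon$ gains at least $\epsilon^2/(3\nu^2)$. There are at most $3\nu^2/\epsilon$ such steps. $\square$

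Take $G=F_*$ and $S\subset K^*$. Then $f(x)=\max_{s\in S}\langle s,x\rangle$ is a monotone sublinear function. The point $x=T(s)/\kappa_S(s)$ satisfies $f(x)+F(x)=-F_*(s)+\nu\ln\kappa_S(s)$, while $f+F\ge-F_*(s)$ everywhere. So $x$ minimizes $f+F$ to accuracy $\epsilon$.

The second stage above is a Frank–Wolfe method of the kind analyzed by Khachiyan [7] and by Zhao and Freund [17]. The general bound in [17] depends on the initial residual, and the first stage removes this dependence. For enclosing ellipsoids, the initialization of Kumar and Yıldırım [10] plays a similar role.

## 6 Discussion

### 6.1 Where finite complexity comes from

The examples of [15] could suggest that finite complexity requires a symmetric cone and a formula for the starting point. Corollary 1 shows that a sign condition is enough. In an obtuse cone the antigradient is a recession direction, so a step of any length along it is feasible. Each such step takes the square root of $\kappa/\nu$. By Lemma 3, at most about $\nu$ steps can pass before $\kappa$ is bounded in terms of $\nu$ alone.

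Once larger angles are allowed, a constraint can be hidden at an unknown scale. A black-box method must then search for that scale, and this costs a double logarithm.

### 6.2 Limits of the results

The lower bounds concern deterministic methods that see the barrier only through an oracle. They say nothing about explicitly given cones, where more is possible; see [11] for the recent strongly polynomial algorithms for linear programming. The barrier in Theorem 5 is not hyperbolic, so that theorem does not locate the threshold within the hyperbolic class. The regularized problem in Section 5.4 of [15] need not be monotone, and Corollary 1 does not cover it in general. We have not studied rounding errors.

Two quantitative questions remain for obtuse cones. For general barriers, the first-order complexity of reaching the Newton region lies between $\nu-3$ and $O(\nu\ln\nu)$. With Hessians, Theorem 1 and Remark 2 give $\nu+O(\sqrt\nu\ln\nu)$ calls, and we do not know whether the linear term is still necessary.
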